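# A Short Proof of the Equivalence of Cascaded and Standard Linear Programming Decoding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Wang, and Feldman showed that a binary parity check can be replaced by a tree of degree-three checks without changing its linear programming (LP) relaxation. We give a short, self-contained proof of this theorem. The tree is directed toward the least reliable bit, and one inequality from each check is added. The proof uses neither graph covers nor a gluing lemma, and it does not require the degree-three case to be known beforehand. It also yields the forbidden-set description of the parity polytope. We then give a short proof of the other theorem of Yang, Wang, and Feldman: a $d$-dimensional single parity-check (SPC) product code, with one check on each axis-parallel line, has fractional distance $2^d$. This proof avoids a gap in the original argument.**

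***Index Terms*—Cascaded formulation, fractional distance, linear programming (LP) decoding, parity polytope, single parity-check (SPC) product code, Wagner rule.**

## I. Introduction

The linear programming (LP) decoder of Feldman, Wainwright, and Karger [1] replaces each parity check of a binary code by the convex hull of the words that satisfy it. For a check of large degree, this hull has exponentially many facets. Yang, Wang, and Feldman [2] obtained a formulation of linear size by splitting each check into a tree of degree-three checks, a device found independently by Chertkov and Stepanov [3]. The main theorem of the former paper [2, Th. 4] states that the splitting leaves the relaxation unchanged.

The proof in [2] quotes the exactness of LP decoding on cycle-free Tanner graphs from the theory of graph covers [4, Lemma 28], and that result carries the difficulty. The simplest complete earlier argument known to us first determines the convex hull for a degree-three check. It then attaches the checks one at a time by a gluing lemma, which goes back to Margot [5] and has short proofs in [6, Lemma 4] and [7, Lemma 2]. In probabilistic language, this is the junction-tree construction [8]. When the checks form a chain, one can use network flows instead [9]. Each of these arguments builds a global convex combination from local ones.

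This paper makes two contributions. First, we prove [2, Th. 4] for every check degree and every shape of the tree without building a convex combination. For each cost vector we write down one even-weight word, and a telescoping sum shows that no feasible point is cheaper. Second, we prove the distance theorem for SPC product codes [2, Th. 12] directly from the fact that a nonzero even-weight word has at least two ones.

The ingredients are classical. The even-weight word is given by Wagner's rule [10], which [2] uses as a decoding subroutine. The telescoping sum is the one that derives cycle inequalities from triangle inequalities for the cut polytope [11]. Certifying a codeword by adding constraints is the dual-witness method of [12]. What we add is the observation that these ideas give the whole equivalence theorem once the tree is directed toward the least reliable bit. For product codes, we adapt the usual minimum-distance argument [13], together with the observation in [1] that a nonzero vertex must meet a constraint that is inactive at the origin.

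Section II proves the equivalence theorem and compares the proof with gluing. Section III treats product codes, and Section IV concludes. The only outside result needed is that a point outside a polytope can be strictly separated from it by a hyperplane.

## II. Equivalence of the Two LP Formulations

We write $\oplus$ for addition modulo 2. In [2], the check $x\oplus y\oplus z=0$ is relaxed to the *minimum polytope* $C_1$, the set of points $(x,y,z)\in[0,1]^3$ with

$$z\le x+y,\qquad y\le x+z,\qquad x\le y+z,\qquad x+y+z\le 2. \tag{1}$$

The four binary solutions of the check satisfy (1).

### A. Basic Idea

Split a check on $f_1,\ldots,f_4$ into checks on $(f_1,f_2,u)$ and $(u,f_3,f_4)$, and take the cost $3f_1-2f_2+4f_3+f_4$. The fourth bit is the least reliable, since its coefficient has the smallest magnitude. Give the other three bits their cheapest values $0,1,0$. The checks then force $u=1$ and $f_4=1$, so we obtain the word $(0,1,0,1)$, of cost $-1$.

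At each check, one inequality in (1) says that the deviation from the forced value is at most the sum of the other two deviations:

$$1-u\le f_1+(1-f_2),\qquad 1-f_4\le(1-u)+f_3.$$

Adding them gives $1-f_4\le f_1+(1-f_2)+f_3$. To move the fourth bit by some amount, we must therefore move the more reliable bits by at least that amount in total. This cannot lower the cost. The general proof is the same calculation.

### B. Cascades of Degree-Three Checks

Consider a check of degree $\gamma\ge3$, and let $\Omega\subseteq\{0,1\}^\gamma$ be the set of even-weight words. We omit the code bits outside the check, which it leaves free in both formulations.

*Definition 1:* A *cascade* is a tree $T$ with $\gamma$ leaves in which every other node, called a check, has degree three. Each edge $e$ carries a variable $f_e$. The leaves and their edges are numbered $1,\ldots,\gamma$, and the remaining edges are *auxiliary*.

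The recursive decomposition in [2, Sec. II-B] is a cascade once the variables that it declares equal are identified.

Let $\mathfrak P$ be the projection onto $(f_1,\ldots,f_\gamma)$. Let $\Omega_T$ be the projection of the set of binary assignments that have even parity at every check. Let $Q_T$ be the set of real assignments for which the three variables at every check form a point of $C_1$. Thus $Q_T$ is the intersection of the minimum polytopes of $T$.

We use (1) in the following form.

*Proposition 1:* If $(x,y,z)\in C_1$ and $a,b\in\{0,1\}$, then

$$|z-(a\oplus b)|\le|x-a|+|y-b|. \tag{2}$$

*Proof:* Since $x,y,z\in[0,1]$, the cases $(a,b)=(0,0),(0,1),(1,0),(1,1)$ are the four inequalities of (1), in that order. □

### C. The Equivalence Theorem

The next statement is [2, Th. 4], for an arbitrary cascade.

*Theorem 2:* For every cascade $T$ with $\gamma\ge3$ leaves,

$$\operatorname{conv}(\Omega)=\operatorname{conv}(\Omega_T)=\mathfrak P(Q_T).$$

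*Proof:* Direct all edges toward a leaf $r$. Each check then has two inputs and one output, so $T$ is a circuit of XOR gates whose output on edge $r$ is the parity of the inputs on the other leaves. Hence $\Omega=\Omega_T$. This set lies in the convex set $\mathfrak P(Q_T)$, and so does its convex hull.

For the reverse inclusion, let $\mathbf f\in Q_T$. By hyperplane separation, it suffices to find, for each cost vector $\boldsymbol\nu\in\mathbb R^\gamma$, a word of $\Omega$ that costs no more than $\mathfrak P(\mathbf f)$.

Choose $r$ with $|\nu_r|$ smallest. At each leaf $i\ne r$, set $c_i=1$ if $\nu_i<0$ and $c_i=0$ otherwise. Evaluating the circuit puts a bit $c_e$ on every edge, with $(c_1,\ldots,c_\gamma)\in\Omega$. Let $\Delta_e=|f_e-c_e|$.

Add (2) over all gates, taking for $a,b$ the input bits of each gate. Every auxiliary edge occurs once as an output and once as an input, so it cancels, leaving

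$$\Delta_r\le\sum_{i\ne r}\Delta_i, \tag{3}$$

where $i$ runs over leaves. Since $\nu_i(f_i-c_i)=|\nu_i|\Delta_i$ for $i\ne r$, we obtain

$$\sum_{i=1}^{\gamma}\nu_i(f_i-c_i)\ \ge\ \sum_{i\ne r}|\nu_i|\Delta_i-|\nu_r|\Delta_r\ \ge\ |\nu_r|\Big(\sum_{i\ne r}\Delta_i-\Delta_r\Big)\ \ge\ 0. \tag{4}$$

Thus $(c_1,\ldots,c_\gamma)$ is the required word. □

The *fundamental polytope* of a parity-check matrix is the intersection, over its rows, of the convex hulls of the words satisfying each row. The cascaded LP uses a separate cascade for each row of weight at least three. Rows of weight one or two are imposed exactly by $f_i=0$ or $f_i=f_j$, and all variables lie in $[0,1]$.

*Corollary 3:* For every binary parity-check matrix, the feasible set of the cascaded LP projects onto the fundamental polytope. For any costs on the code bits, the cascaded and standard LPs therefore have the same optimal value and the same optimal code-bit vectors.

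*Proof:* Different rows have disjoint sets of auxiliary variables, so Theorem 2 applies to each row separately. □

The standard LP is often written with the forbidden-set inequalities. Their completeness is a theorem of Jeroslow [14], which the same calculation proves.

*Corollary 4:* For $\gamma\ge3$, a point $\mathbf f\in[0,1]^\gamma$ lies in $\operatorname{conv}(\Omega)$ if and only if $\sum_i|f_i-h_i|\ge1$ for every odd-weight word $\mathbf h$.

*Proof:* These inequalities are affine on the cube and hold on $\Omega$, so they hold on its hull. Conversely, (3) is the inequality for the word $\mathbf h$ obtained by flipping bit $r$ of $(c_1,\ldots,c_\gamma)$, and (4) uses only (3) and $\mathbf f\in[0,1]^\gamma$. □

### D. Comparison With the Gluing Proof

The gluing proof has three steps.

1. Show that every point of $C_1$ is a convex combination of the four even-weight triples [2, Prop. 3].
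2. Show that two convex combinations with the same mean on a shared bit can be merged, by splitting each according to that bit and recombining the parts.
3. Apply this merging inductively along the tree.

The proof of Theorem 2 needs neither of the first two steps, and it replaces the third by a sum. In particular, Proposition 1 only rewrites the defining inequalities. The description of $C_1$ as a convex hull comes out as the case $\gamma=3$. Moreover, gluing alone does not give the forbidden-set description, which here follows from (3) and (4).

Gluing remains the more general tool, since it handles other local codes and also shows that $Q_T$ itself has integral vertices. Neither fact is part of [2, Th. 4] or needed for the equivalence of the decoders.

## III. Fractional Distance of SPC Product Codes

Let $d\ge1$ and $n_1,\ldots,n_d\ge2$. The positions of the SPC product code form an $n_1\times\cdots\times n_d$ array. A *line in direction $k$* is obtained by fixing every coordinate except the $k$th. A binary array is a codeword if every line has even weight. The codes in [2] are those with $n_1=\cdots=n_d$.

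The fundamental polytope $P$ consists of the real arrays whose restriction to each line is a convex combination of even-weight words. The *weight* of a nonnegative vector is the sum of its entries. As in [1], the *fractional distance* $\ell_f$ is the least weight of a nonzero vertex of $P$. (The restriction to vertices is necessary, since $P$ contains nonzero points arbitrarily close to the origin.) The minimum Hamming distance is denoted by $\ell_m$.

### A. The Distance Theorem

We begin with a single line.

*Proposition 5:* Let $\mathbf g$ be a convex combination of even-weight words, and let $w$ be its weight. Then

(a) $2g_i\le w$ for every $i$;

(b) $t\mathbf g$ is also such a combination whenever $t\ge0$ and $tw\le2$.

*Proof:* Let $\lambda$ be the total coefficient of the nonzero words. Each has weight at least two, so $g_i\le\lambda\le w/2$, which gives (a). For (b), multiply the coefficients of the nonzero words by $t$, and give the zero word the coefficient $1-t\lambda\ge0$. □

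The following theorem contains [2, Th. 12].

*Theorem 6:* For every SPC product code as above, $\ell_f=\ell_m=2^d$.

*Proof:* Let $\mathbf f$ be a nonzero vertex of $P$, and let $S_1$ be a line on which it has the largest weight, $w>0$. By Proposition 5(b), $(2/w)\mathbf f\in P$. If $w<2$, then $\mathbf f$ lies strictly between this point and the origin, which is impossible for a vertex. Hence $w\ge2$.

Renumber the directions so that $S_1$ has direction 1. For $k=2,\ldots,d$, let $S_k$ be the union of the lines in direction $k$ through the positions of $S_{k-1}$. These lines are disjoint, because the $k$th coordinate is constant on $S_{k-1}$. Proposition 5(a) gives

$$\sum_{p\in S_k}f_p\ \ge\ 2\sum_{p\in S_{k-1}}f_p. \tag{5}$$

Thus $\mathbf f$ has weight at least $2^{d-1}w\ge2^d$.

Every codeword is a vertex of $P$, being a vertex of the unit cube that lies in $P$. The indicator of a $2\times\cdots\times2$ subarray is a codeword. Therefore $2^d\le\ell_f\le\ell_m\le2^d$. □

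The same doubling gives the pseudodistances. For a nonzero $\mathbf f\in P$, the pseudoweight on the Gaussian channel is $\|\mathbf f\|_1^2/\|\mathbf f\|_2^2$. On the erasure channel it is the size of the support. On the binary symmetric channel it is $2e$, where the $e$ largest entries, with the last counted fractionally, sum to $\|\mathbf f\|_1/2$. We bound these through the largest entry, as is standard (see, e.g., [15]).

*Corollary 7:* On each of these three channels, the least pseudoweight of a nonzero point of $P$ is $2^d$.

*Proof:* Inequality (5) holds for every $\mathbf f\in P$ and every starting line. Start with a line through a largest entry. Proposition 5(a) and (5) give $\|\mathbf f\|_1\ge2^d\|\mathbf f\|_\infty$. Each of the three pseudoweights is at least $\|\mathbf f\|_1/\|\mathbf f\|_\infty$, and each equals the Hamming weight on codewords. □

### B. A Step in the Original Proof

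The induction in [2, eqs. (22)–(23)] takes two nonzero parallel slices and bounds the weight of each from below by the fractional distance of the smaller code. However, a nonzero slice of a vertex need not satisfy this bound.

*Example:* For the $4\times4$ code, let

$$\mathbf f=\begin{pmatrix}\tfrac12&\tfrac12&0&0\\[2pt] \tfrac12&\tfrac12&1&0\\[2pt] 0&0&\tfrac12&\tfrac12\\[2pt] 0&0&\tfrac12&\tfrac12\end{pmatrix}.$$

Every line is the midpoint of two even-weight words, so $\mathbf f\in P$. Consider the face of $P$ on which the displayed zeros and the displayed one are fixed. Row 1 and columns 1 and 2 force the upper-left block to have a constant value $\alpha$. Rows 3 and 4 and column 4 force the lower-right block to have a constant value $\beta$. Row 2 and column 3 then give $2\alpha=2\beta=1$.

The face is therefore a single point, and $\mathbf f$ is a vertex. Its first and last rows each have weight 1, although the row code has fractional distance 2. The proof of Theorem 6 avoids this problem because it uses the vertex property only once, for the whole array.

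## IV. Conclusion

The equivalence of cascaded and standard LP decoding follows by directing each cascade toward a least reliable bit and adding one inequality per check. The same sum yields the forbidden-set description of the parity polytope. For SPC product codes, a nonzero vertex has a line of weight at least two, and each further dimension at least doubles that weight. Both theorems of [2] thus have short proofs that do not rely on the theory of cycle-free Tanner graphs.
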